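# Limits of Online Regulation Response in Battery Packs Under Cycle Aging: The Role of Series–Parallel Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single battery with a convex rainflow aging cost can provide pay-for-performance regulation online at a cost within a constant of the offline optimum. This paper determines how far that guarantee extends to packs of unlike cells. The cells are lossless and have no individual power limits, and their currents can be steered subject to Kirchhoff's current law. We show that a wiring admits a bounded optimality gap for all convex stress functions if and only if it is series–parallel. On every other wiring, power-law stress functions with any two distinct exponents above one can force a gap that grows linearly in time, even with randomization and finite preview. The relative loss can also be unbounded. For a common exponent $\beta$, we construct packs of $m$ cells on which every online policy has competitive ratio $\Omega((m/\log m)^{1-\beta/2})$ if $1\le\beta<2$, and $\Omega(\log m)$ if $\beta=2$. When the signal must be followed exactly, this threshold is sharp: for $\beta>2$ there is a policy whose ratio depends only on $\beta$.

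## I. Introduction

A battery that sells frequency regulation is penalized when it departs from the operator's signal, and it ages when it follows that signal. Aging is charged per cycle, and the depth of a cycle is known only when the cycle ends. Foresight should therefore be valuable. Xu, Shi, Kirschen and Zhang [1] showed that it is worth very little. Their threshold policy stays within a constant of the offline optimum over any duration, and is exactly optimal under balanced prices.

That result treats the battery as one cell with one stress function. A pack assembled from modules of different ages or chemistries has many stress functions. If its currents can be steered, the controller must choose both the response and the cells that carry it. The cheapest cells for a shallow cycle need not be the cheapest for a deep one.

In this paper, we identify when this second choice destroys the guarantee. For lossless, freely steerable cells without individual power limits, we prove the following.

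1. Every series–parallel pack with convex stress functions has a policy whose gap is independent of the duration.
2. Every other wiring can be given power-law cells that force a linear gap. For power-law cells with exponents above one and slack charge limits, a static test decides which case occurs.
3. With a common exponent $1\le\beta\le2$, no competitive ratio holds for all packs. For $\beta>2$ one does, if both the policy and the benchmark must follow the signal exactly.

The lower bounds use only one scalar signal and constant prices. The obstruction behind the linear gap is a cell whose optimal swing *shrinks* as the swing of the pack grows.

Section II reviews related work, and Section III sets up the model. Section IV gives the policy and the theorems, whose proofs are in the appendix. Section V works through a five-cell example, and Section VI concludes.

## II. Background and Literature Review

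The bounded gap of [1] was developed further in [2], which also proves convexity of the rainflow cost, and was applied to market participation in [3]. These papers treat one battery. Heterogeneous fleets with rainflow aging are controlled by reinforcement learning in [4], where tracking the signal is a hard constraint. Without aging costs, optimal causal dispatch exists for some fleet problems [5] and fails under partial availability [6]. We know of no earlier result relating the online gap under cycle aging to the wiring.

Our tools come from three areas. The first is hysteresis. The link between rainflow counting and the play operator is established in [7], and Lemma 1 combines it with the theory of truncated variation [8]. We include a proof of this known fact. Our policy is the classical Masing, or Prandtl–Ishlinskii, rule applied to each cell. The closest structural result is Rachinskii's [9], which gives sufficient geometric conditions for a network of elastoplastic springs to obey that rule. It concerns a passive mechanical response and makes no comparison with an offline optimum.

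The second is network topology. Series–parallel networks are those in which the direction of current cannot depend on the resistances [10], and those that exclude Braess's paradox [11]. We show that the same class governs online aging.

The third is convex body chasing [12], in which a player must move into each of a sequence of convex sets. We borrow the coordinate requests of [12] and the Hadamard requests of [13, Lemma 5.4]. Stronger lower bounds are known for unrestricted requests [14]. A regulation signal cannot name a convex set, however, and our task is to make one fixed wiring generate the requests from a scalar input. The encoding of linear equations by two coupled flows is in the spirit of Itai [15]. The critical exponent two was suggested by the corresponding threshold for martingale variation [16].

## III. Models for Battery Pack and Regulation

### A. Pack Operations

A *wiring* is a graph with terminals $s,t$ and $m$ edges, each of which lies on a simple $s$–$t$ path. Each edge is a cell and has a reference orientation. A *flow* is a vector $v\in\mathbb R^m$ that is conserved at all other nodes. Its value $\ell(v)$ is the net outflow at $s$. A wiring is *series–parallel* if it is built from single edges by series and parallel connections.

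Let $x_e(n)$ be the net charge that has entered cell $e$ by step $n$, with $x(0)=0$. At each step the controller may choose any $x(n)$ in
$$Q=\{\text{flows }x:\ \underline x_e\le x_e\le\overline x_e\text{ for all }e\},$$
where $\underline x_e\le0\le\overline x_e$ are finite state of charge (SoC) limits. The terminal charge is $p(n)=\ell(x(n))$. We write $c_e=\overline x_e-\underline x_e$, and $c$ for the length of the interval $\ell(Q)$.

### B. Cycle Counting and Degradation Cost

We count cycles as in [1]. Keep a list of the turning points of a sequence, including its first and latest terms. Whenever the middle one of the last three steps is no longer than the other two, record a full cycle of that depth and delete its two endpoints. The remaining list is the *residue*, and its steps are half cycles.

Let $d_1,d_2,\dots$ be the half-cycle depths of a sequence $a$, with each full cycle listed twice. Its cost is
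$$V_f(a)=\sum_i f(d_i).$$
Cell $e$ has a continuous, convex, nondecreasing stress function $f_e$ on $[0,c_e]$ with $f_e(0)=0$. The replacement price and the factor $1/2$ are included in $f_e$. A *power-law* cell has $f_e(u)=\alpha_eu^{\beta_e}$ with $\alpha_e>0$.

### C. Market Settlement and Optimization Problem

The instruction $r_n\in[-P,P]$ is the charge requested at step $n$, and $\rho(n)=r_1+\dots+r_n$. Write $\Delta p(n)=p(n)-p(n-1)$. For prices $\theta,\pi\ge0$, the total cost is
$$J=\sum_eV_{f_e}(x_e)+\sum_{n=1}^N\Big[\theta\big(\Delta p(n)-r_n\big)^++\pi\big(r_n-\Delta p(n)\big)^+\Big].$$
Put $\lambda=(\theta+\pi)/2$ and $\delta=(\theta-\pi)/2$. We assume $\lambda,P>0$.

An online policy chooses $x(n)$ from $r_1,\dots,r_n$, possibly at random. Its *gap* on a signal is $\mathbb EJ-J^*$, where $J^*$ is the offline minimum. It has *competitive ratio* $\kappa$ if $\mathbb EJ\le\kappa J^*+K$ on all signals, where $K$ may depend on the pack and the policy.

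A pack has a *linear gap* if, for every $L\ge0$, there is $\gamma>0$ with the following property. For all large $N$, every policy that sees $L$ instructions ahead has gap at least $\gamma N$ on some signal of length $N$.

## IV. Online Control Policy and Its Limits

### A. Control Policy Formulation

The policy uses a *dispatch curve* $\varphi(d)$. This is a flow of value $d$ that distributes a half cycle of depth $d$ among the cells, at cost $F(d)=\sum_ef_e(|\varphi_e(d)|)$. For a series–parallel pack, Lemma 3 constructs it recursively: costs add in series, and parallel branches share the depth at equal marginal cost.

Let $\hat u$ be the largest depth up to which $F'\le\lambda$, and put $\hat\varphi(d)=\varphi(\min\{d,\hat u\})$. At step $n$, the policy updates the residue $b_0,b_1,\dots$ of the *instruction* sequence $\rho(0),\dots,\rho(n)$ and sets
$$x(n)=\sum_j\operatorname{sgn}(b_j-b_{j-1})\,\hat\varphi(|b_j-b_{j-1}|).\tag{1}$$

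The SoC limits are *slack* if $|\varphi_e(d)|\le\min\{-\underline x_e,\overline x_e\}$ for all $e$ and all $0\le d\le\hat u$. For one cell with slack limits, (1) is the threshold policy of [1]. If the limits are not slack, the rule is started from a shifted state, as described in Appendix B.

### B. Optimality Gap to Offline Problem

**Theorem 1.** *On a series–parallel pack, the gap of the policy is at most $\sum_ef_e(c_e)+3\lambda c$ on every signal. If the limits are slack, the gap is at most $|\delta|c$, and is therefore zero when $\theta=\pi$.*

Now take any wiring with power-law cells and all $\beta_e>1$. Let $\varphi(d)$ be the unique flow of value $d$ that minimizes $\sum_ef_e(|v_e|)$, ignoring the limits.

**Theorem 2.** *Suppose such a pack has slack limits. If every $\varphi_e$ is monotone on $[0,\hat u]$, then (1) has gap at most $|\delta|c$. Otherwise the pack has a linear gap.*

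**Theorem 3.** *Fix a wiring that is not series–parallel, limits $\underline x_e<0<\overline x_e$, prices, and numbers $1<\beta<\beta'$. There are power-law cells with exponents in $\{\beta,\beta'\}$ for which the pack has a linear gap.*

Theorems 1 and 3 give the characterization by wiring. Exponents as close as $2$ and $2.03$ suffice for the negative part.

### C. Competitive Ratio

A linear gap might still be a small fraction of the cost. The next theorem shows that no such fraction holds for all packs.

**Theorem 4.** *Fix $1\le\beta\le2$, the prices and $P$. For every large $m$ there is a pack of at most $m$ power-law cells, all with exponent $\beta$, on which every online policy has competitive ratio*
$$\Omega\big((m/\log m)^{1-\beta/2}\big)\ \text{ if }\beta<2,\qquad\Omega(\log m)\ \text{ if }\beta=2.$$
*The bounds also hold under exact tracking, in which $\rho$ stays in $\ell(Q)$ and both the policy and the benchmark must keep $p=\rho$.*

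**Theorem 5.** *For each $\beta>2$ there is a constant $C_\beta$ such that, under exact tracking, every pack of power-law cells with exponent $\beta$ has an online policy with $J\le C_\beta J^*$.*

The packs in Theorem 4 have binding SoC limits and widely different coefficients $\alpha_e$. When the signal alternates many times between two levels, the expensive cells must rest at charges from which the cheap cells can reach both levels. We design the wiring so that each pair of levels imposes a prescribed linear equation on those charges.

## V. A Five-Cell Example

Consider the Wheatstone bridge with inner nodes $a,b$. Cells $sa$ and $bt$ have stress $2(u-1)^+$, cells $sb$ and $at$ have stress $2u$, and cell $ab$ has stress $u$. Let $\theta=\pi=4$ and $P=2$, with all limits $\pm2$. Each round consists of the instructions $(1,D-1,-D)$, where $D\in\{1,2\}$ is a fresh fair coin.

Offline, a shallow round can use the path $s,a,b,t$ at cost $2$. A deep round can send one unit along each of $s,a,t$ and $s,b,t$ at cost $8$. The mean is $5$.

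Let $C_d(v)=\sum_ef_e(|v_e|)+\lambda|d-\ell(v)|$. Every flow satisfies
$$\ell(v)=v_{sb}+v_{ab}+v_{at},\qquad2\ell(v)=v_{sa}+v_{sb}+v_{at}+v_{bt}.$$
The first identity gives $C_1(v)\ge1$ and $C_1(v)+|v_{ab}|\ge2$. The second gives $C_2(v)-|v_{ab}|\ge4$.

An online policy chooses the first displacement $v$ of a round before it learns $D$. By property (P3) of Appendix A, it pays at least $C_1(v)+1$ if $D=1$, and at least $|v_{ab}|+8$ if $D=2$. The mean is at least $5.5$. Every online policy therefore pays at least 10% more than the offline optimum in expectation, over any number of rounds.

## VI. Conclusion

For lossless, freely steerable cells, the bounded gap of [1] extends to all convex stress functions exactly on series–parallel wirings. Other wirings can make the gap linear and the competitive ratio arbitrarily large. Under exact tracking with a common exponent $\beta\ge1$, a ratio independent of the pack exists exactly when $\beta>2$. We have not shown that the rates in Theorem 4 are optimal, or that Theorem 5 persists when mismatch is allowed.

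## Appendix

### A. Model Reformulation

Let $T_0$ denote total variation. Then $J=J_0+\delta\,(p(N)-\rho(N))$, where
$$J_0=\sum_eV_{f_e}(x_e)+\lambda T_0(\rho-p).$$
The gaps for $J$ and $J_0$ differ by at most $|\delta|c$, so we work with $J_0$. In the lower bounds we describe a signal by the levels that $\rho$ visits. Each leg is divided into the same number of equal steps, enough to give $|r_n|\le P$.

A *base sequence* has steps that alternate in direction, with lengths that are first nondecreasing and then nonincreasing. Zero lengths are allowed. Consider two ways of inserting terms between consecutive terms $b\le b'$, together with their mirror images:

- (i) insert one term from $[b,b']$;
- (ii) insert $w,w'$, in this order, with $b\le w'\le w\le b'$.

If $a$ is obtained from a base sequence by such insertions, its *cycle list* consists of the base lengths and two copies of each $|w-w'|$. Rainflow counting gives a cycle list, because no interior step of the residue is at most as long as both its neighbors.

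**Lemma 1.** *For any cycle list $(d_i)$ of $a$ and any $h\ge0$,*
$$\sum_i(d_i-h)^+=\max\sum_{[n,n']}\big(|a(n')-a(n)|-h\big)=\min_{\|z-a\|_\infty\le h/2}T_0(z),$$
*where the maximum is over families of index intervals with disjoint interiors.*

Call this quantity $T_h(a)$. It vanishes exactly when the range of $a$ is at most $h$. Let $h_f(\tau)$ be the length of the set $\{u:f'(u)\le\tau\}$, so that $f(d)=\int_0^\infty(d-h_f(\tau))^+d\tau$. Lemma 1 gives three properties.

- **(P1)** $T_{h+h'}(a+a')\le T_h(a)+T_{h'}(a')$, and $T_{\omega h}(\omega a)=\omega T_h(a)$ for $\omega\ge0$.
- **(P2)** $V_f(a)=\int_0^\infty T_{h_f(\tau)}(a)\,d\tau$.
- **(P3)** $V_f(a)\ge f(\text{range of }a)$. Moreover, $V_f$ does not increase when terms are deleted, and it is superadditive over consecutive time intervals. In particular, $J_0$ is superadditive.

**Lemma 2.** *Let $\psi$ be monotone with $\psi(0)=0$. Define $a(n)$ by (1), with $\psi$ in place of $\hat\varphi$. If $(d_i)$ are the half-cycle depths of $\rho$, then $T_h(a)\le\sum_i(|\psi(d_i)|-h)^+$.*

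Suppose every $\varphi_e$ is monotone. Apply Lemma 2 to each $\hat\varphi_e$, and to $\psi(d)=(d-\hat u)^+$, which generates $\rho-p$. Under (1), the range of $x_e$ is then at most $|\varphi_e(\hat u)|$, so slack limits are respected. Since $\hat u=h_F(\lambda)$, we also obtain
$$J_0\le\sum_i\big[F(\min\{d_i,\hat u\})+\lambda(d_i-\hat u)^+\big]=\int_0^\lambda T_{h_F(\tau)}(\rho)\,d\tau=:W(\rho).\tag{2}$$
By (P1), $W(\rho)\le W(p)+\lambda T_0(\rho-p)$. Thus $W(\rho)$ is a lower bound on the offline value of $J_0$ whenever every trajectory satisfies
$$\sum_eV_{f_e}(x_e)\ge W(p).\tag{3}$$

*Proof for Lemma 1.* The maximum is at most the minimum, since $|a(n')-a(n)|-h\le|z(n')-z(n)|$. We show by induction that the sum is at most the maximum and at least the minimum.

In a base sequence, the steps longer than $h$ are consecutive, and as a family of intervals they attain the sum. Define $z$ by lowering their peaks and raising their valleys by $h/2$, and keep $z$ constant before and after them. The other steps are nested and have length at most $h$, so $z$ is feasible. It also attains the sum. If no step is longer than $h$, take $z$ constant.

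An insertion of type (i) cannot lower the maximum. By interpolating $z$, it cannot raise the minimum.

For type (ii), let $d=w-w'$, and let $z,z'$ be the values of a minimizer at $b,b'$. Then $z\le w'+h/2$ and $z'\ge w-h/2$. If $d\le h$, some value between $z$ and $z'$ is feasible for both new terms, and the maximum does not fall. If $d>h$, inserting $w-h/2$ and $w'+h/2$ adds $2(d-h)$ to the variation. The maximum gains at least this much, as follows.

- If an optimal family does not cover the step $(b,b')$, add the intervals $(b,w)$ and $(w,w')$.
- If a rising interval covers it, cut that interval at $w$ and $w'$.
- If a falling interval covers it, cut that interval at $b$ and $w$. ∎

*Proof for Lemma 2.* Assume that $\psi$ is nondecreasing, and omit zero instructions. Subdivide steps so that each full cycle of $\rho$ closes exactly at a sample. This preserves the depths and the original values of $a$, and it cannot lower $T_h(a)$.

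Let $\xi_0,\xi_1,\dots$ be the partial sums in (1). They form a base sequence. We claim that $a(0),\dots,a(n)$ is obtained from it by insertions, with one insertion of type (ii) and depth $\psi(d)$ for each full cycle of depth $d$.

A reversal of $\rho$ appends the same term to both sequences. A continuation replaces the last $\xi_j$, and by monotonicity the old value is an insertion of type (i). If a cycle of depth $d$ then closes, we have $b_j=b_{j-2}$ and $|b_{j-2}-b_{j-3}|\ge d$. Hence $\xi_j=\xi_{j-2}$, and $\xi_{j-1}$ lies between $\xi_{j-3}$ and $\xi_{j-2}$. The pair $\xi_{j-2},\xi_{j-1}$ is therefore an insertion of type (ii) into the partial sums of the new residue. This proves the claim, and Lemma 1 applies. ∎

### B. Proof for Theorem 1

Orient the edges from $s$ to $t$ according to the series–parallel construction.

**Lemma 3.** *There are a continuous convex nondecreasing $F$ on $[0,c]$, and flows $\varphi(d)$ of value $d$ with $\varphi(0)=0$ and nondecreasing coordinates, such that:*

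- *(a) $F(d)=\sum_ef_e(\varphi_e(d))$;*
- *(b) every trajectory in $Q$ satisfies $\sum_eV_{f_e}(x_e)\ge V_F(p)$;*
- *(c) if $[a,a+d]\subseteq\ell(Q)$, there is $x^0\in Q$ of value $a$ with $x^0+\varphi(d)\in Q$.*

Part (b) implies (3). Together with (2), this proves the theorem for slack limits.

For general limits, choose $a$ with $0\in[a,a+\hat u]\subseteq\ell(Q)$, and take $x^0$ from (c). Prefix the terms $a+\hat u,\ a$ to $\rho$, apply (1), and add $x^0+\varphi(\hat u)$. The first two states are $x^0+\varphi(\hat u)$ and $x^0$. Coordinate $e$ has range at most $\varphi_e(\hat u)$, so all later states lie between these two coordinatewise and are feasible. The state at time $0$ has value $0$.

The policy uses this trajectory for $n\ge1$. The prefix adds at most $2\lambda\hat u$ to $W$. Replacing the state at time $0$ by the zero flow leaves $p$ unchanged. By Lemma 1, it adds at most $(c_e-h)^+$ to $T_h(x_e)$, and hence at most $f_e(c_e)$ to the cost of cell $e$. The theorem follows from $\hat u\le c$ and $|\delta|\le\lambda$. ∎

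*Proof for Lemma 3.* For one cell, take $F=f_e$ and $\varphi(d)=d$. In a series connection, $\ell(Q)$ is the intersection of the two intervals. Take $F=F_1+F_2$ and use both curves at depth $d$.

In a parallel connection, the intervals $[\underline p_i,\overline p_i]$, of lengths $c_i$, add. Put $h_i=h_{F_i}$. The points $(h_1(\tau),h_2(\tau))$, together with $(0,0)$ and $(c_1,c_2)$, are totally ordered coordinatewise. Take their closure and fill the gaps with segments. This gives a nondecreasing curve $(d_1(d),d_2(d))$ with $d_1+d_2=d$. Use branch $i$ at depth $d_i(d)$.

The numbers $d_1-h_1(\tau)$ and $d_2-h_2(\tau)$ never have opposite signs. Therefore
$$F(d):=F_1(d_1)+F_2(d_2)=\int_0^\infty\big(d-h_1(\tau)-h_2(\tau)\big)^+d\tau,$$
which is convex and satisfies (a). Integrating $T_{h_1+h_2}(p_1+p_2)\le T_{h_1}(p_1)+T_{h_2}(p_2)$ gives (b). For (c), write $a=a_1+a_2$ with $a_i\in[\underline p_i,\overline p_i-d_i]$ and apply induction. ∎

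### C. Proof for Theorem 2

By strict convexity and coercivity, $\varphi$ is continuous and $F$ is even, strictly convex and superlinear. Every subgradient of $F$ is a Lagrange multiplier for the constraint $\ell(v)=d$, and that multiplier is unique. Hence $F$ is differentiable, and
$$\sum_e\operatorname{sgn}(\varphi_e(d))\,f_e'(|\varphi_e(d)|)\,v_e=F'(d)\,\ell(v)\quad\text{for all flows }v.$$
Here $h_F=(F')^{-1}$.

*Monotone case.* Orient the edges so that each $\varphi_e$ is nondecreasing. For $0\le\tau\le\lambda$, put $y_e(\tau)=f_e'(\varphi_e(h_F(\tau)))$. These functions are nondecreasing and satisfy $\sum_ey_e(\tau)v_e=\tau\ell(v)$. Taking $v=\varphi(\hat u)$ shows that $y_e$ is Lipschitz if $\varphi_e(\hat u)>0$. Otherwise $y_e=0$.

For almost every $\tau$, it follows that $\sum_ey_e'(\tau)v_e=\ell(v)$ for all flows $v$. Apply this identity to each $x(n)$ and to $\varphi(h_F(\tau))$. By (P1),
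$$T_{h_F(\tau)}(p)\le\sum_ey_e'(\tau)\,T_{h_{f_e}(y_e(\tau))}(x_e).$$
Integrating over $[0,\lambda]$ and using (P2) gives (3). So (1) minimizes $J_0$.

*Nonmonotone case.* There are an edge $e^*$ and $d'<d''\le\hat u$ with $|\varphi_{e^*}(d')|>|\varphi_{e^*}(d'')|$. Let $d_1$ be the largest maximizer of $|\varphi_{e^*}|$ on $[d',d'']$. For $d_2$ slightly larger than $d_1$,
$$|\varphi_{e^*}(d_2)|<|\varphi_{e^*}(d_1)|,\qquad\varphi_e(d_1)\varphi_e(d_2)\ge0\ \text{ for all }e.\tag{4}$$
In each round, $\rho$ rises from $0$ to $d_1$, waits $L$ steps, moves to $D$, and returns to $0$. The depths $D$ are independent and uniform on $\{d_1,d_2\}$.

Offline, move linearly from $0$ to $\varphi(D)$ and back, with no mismatch. By (4), each $x_e$ keeps one sign. Take $z=\max\{|x_e|-h/2,\,h/2\}$ in Lemma 1 and apply (P2). The total cost is at most the sum of $2F(D)$ over the rounds.

Online, let $v$ and $w$ be the displacements from the start of the round to the end of the first leg and to the start of the return. The function $C_d$ of Section V has the unique minimizer $\varphi(d)$ for $d\le\hat u$, with value $F(d)$. By (P3), the return costs at least $F(D)$. The rise costs at least $C_{d_1}(v)$ if $D=d_1$. If $D=d_2$, it costs at least
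$$M(v,w)=\sum_ef_e(\max\{|v_e|,|w_e|\})+\lambda|d_2-\ell(w)|\ \ge\ C_{d_2}(w).$$

The function $[C_{d_1}(v)-F(d_1)]+[M(v,w)-F(d_2)]$ is continuous, coercive and nonnegative. It could vanish only at $v=\varphi(d_1)$, $w=\varphi(d_2)$, and (4) excludes this. So it has a minimum $\gamma_0>0$.

Since $v$ is independent of $D$, the expected cost of a round is at least $2\,\mathbb EF(D)+\gamma_0/2$. Rounds have a fixed length, and $J_0$ is superadditive. The expected gap is therefore linear in $N$, and some signal attains at least this expectation. ∎

### D. Proof for Theorem 3

A wiring is series–parallel if and only if no two simple $s$–$t$ paths traverse an edge in opposite directions [10], [11]. Let path $\mathcal A$ traverse $e^*$ forward, and let path $\mathcal B$ traverse it backward. The nodes of either path that precede $e^*$ define a cut meeting that path only in $e^*$. Hence every flow satisfies
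$$|v_{e^*}-\ell(v)|\le\sum_{e\notin\mathcal A}|v_e|,\qquad|v_{e^*}+\ell(v)|\le\sum_{e\notin\mathcal B}|v_e|.\tag{5}$$

For $0<\eta<1$, assign stress $u^{\beta'}$ on $\mathcal A\setminus\mathcal B$, $u^\beta$ on $\mathcal B\setminus\mathcal A$, $\eta u^\beta$ on $\mathcal A\cap\mathcal B$, and $u^\beta/\eta$ elsewhere. Routing along $\mathcal A$ gives $F(d)\le m(d^{\beta'}+\eta d^\beta)$. Routing along $\mathcal B$ gives $F(d)\le md^\beta$. Consequently,
$$|\varphi_e(d)|/d\le(md^{\beta'-\beta}+m\eta)^{1/\beta}\qquad(e\notin\mathcal A),$$
$$|\varphi_e(d)|/d\le\max\{(md^{\beta-\beta'})^{1/\beta'},(m\eta)^{1/\beta}\}\qquad(e\notin\mathcal B).$$
For small $\eta$, the first bound is below $1/m$ at a small $d'$, and the second is below $1/m$ at a large $d''$. By (5), $\varphi_{e^*}(d')>0>\varphi_{e^*}(d'')$. Since $\varphi_{e^*}(0)=0$, this coordinate is not monotone.

Replace each $f_e(u)$ by $\mu_1f_e(u/\mu_2)$. The curve becomes $\mu_2\varphi(d/\mu_2)$. Choose $\mu_2$ so small that the slackness inequalities hold up to depth $\mu_2d''$. Then choose $\mu_1$ so that $\hat u=\mu_2d''$. Theorem 2 applies. ∎

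### E. Proof for Theorem 4

Write $V_\beta$ for the cost with stress $u^\beta$. A *circuit* of size $S$ is a list of $S$ real variables. The first $k$ are inputs. Each later variable is defined by a *gate* as the sum or difference of two earlier ones. We mark $k$ *queried* variables $g_1,\dots,g_k$, which form an invertible linear function of the inputs. We also mark a set of *priced* variables, whose values determine the inputs.

Let $K_{j,\pm1}$ be the affine space of priced vectors with $g_j=\pm1$. Let $\sigma$ be uniform on $\{\pm1\}^k$, and let $y(\sigma)$ be the priced vector with $g=\sigma$. Define
$$\Lambda=\mathbb E\|y(\sigma)\|_\beta^\beta,\qquad\Gamma=\inf\ \mathbb E\sum_{e\text{ priced}}V_\beta(y_e^1,\dots,y_e^k).$$
The infimum is over choices $y^j\in\bigcap_{i\le j}K_{i,\sigma_i}$ that depend only on $\sigma_1,\dots,\sigma_j$. Number the $2k$ pairs of an index and a sign as *requests* $q=1,\dots,2k$, written $(j_q,s_q)$.

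**Lemma 4.** *There are a wiring of $O(S)$ cells with SoC limits, a set of cells called registers that includes one priced cell for each priced variable, and levels $p^\pm$ and $p_q^\pm$, with these properties.*

- *(a) $\ell(Q)=[p^-,p^+]$. For every $\sigma$, each endpoint is attained with priced vector $y(\sigma)$.*
- *(b) If $\sigma_{j_q}=s_q$, there are flows in $Q$ of values $p_q^-$ and $p_q^+$ that agree on all registers and have priced vector $y(\sigma)$.*
- *(c) If flows in $Q$ of values $p_q^-$ and $p_q^+$ agree on all registers, their priced vector lies in $K_{j_q,s_q}$.*

**Lemma 5.** *If $\Gamma>0$, the coefficients $\alpha_e>0$ of this pack can be chosen so that every online policy has ratio at least $\Gamma/(10\Lambda)$, with or without exact tracking.*

*The case $\beta<2$.* Let $k$ be a power of two, and let $H$ be the Walsh–Hadamard matrix with entries $\pm1$. Price the inputs $y$ and query $g=Hy$. The fast transform gives $S=O(k\log k)$. Since $\|y(\sigma)\|_2=1$, we have $\Lambda\le k^{1-\beta/2}$. For $j\ge2$, Hölder's inequality gives
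$$k^{\beta-1}\,\mathbb E\|y^j-y^{j-1}\|_\beta^\beta\ge\mathbb E\big|\sigma_j-(Hy^{j-1})_j\big|^\beta\ge1.$$
By (P3), $\Gamma\ge(k-1)k^{1-\beta}$. Hence $\Gamma/\Lambda\ge k^{1-\beta/2}/2$, and we may take $k=\Theta(m/\log m)$.

*The case $\beta=2$.* Let $k$ be a power of four, and query the inputs. By [17], there is a multiset $\mathcal W$ of $O(k^2)$ sign vectors such that a uniform $\omega\in\mathcal W$ has unbiased, four-wise independent coordinates. Price the forms $\langle\omega,g\rangle$, each computed up to sign. Then $S=O(k^3)$ and $\Lambda=k|\mathcal W|$.

Let $g^j$ be the input vector corresponding to $y^j$. Fix $b\in\{1,4,\dots,k/4\}$ and $j\in\{b,2b,\dots,k-b\}$, and put $v=g^{j+b}-g^j$. The signs $\sigma_{j+1},\dots,\sigma_{j+b}$ are independent of $g^j$. With probability at least $1/2$, at least half of them are at distance one or more from the corresponding coordinates of $g^j$. In that event $\|v\|_2^2\ge b/2$.

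Four-wise independence gives $\mathbb E_\omega\langle\omega,v\rangle^4\le3\|v\|_2^4$. By the Paley–Zygmund inequality, $\langle\omega,v\rangle^2\ge\|v\|_2^2/2$ for at least $1/12$ of the $\omega$. Thus $|\langle\omega,v\rangle|\ge\sqrt b/2$ with probability at least $1/24$.

There are at least $k/(2b)$ choices of $j$. For $h\le\sqrt b/4$, Lemma 1 shows that the mean of $T_h$ over $\sigma$ and $\omega$ is at least $k/(192\sqrt b)$. Now $V_2=2\int_0^\infty T_h\,dh$, and the intervals $(\sqrt b/8,\sqrt b/4]$ are disjoint. Each contributes at least $k/768$ to the mean of $V_2$. Therefore $\Gamma/\Lambda\ge(\log_4k)/768$, and we may take $k=\Theta(m^{1/3})$. ∎

*Proof for Lemma 4.* We first encode the requests in two convex functions, and then realize both functions in one wiring.

**Step 1: two functions.** Write each gate equation as $E=0$, where $E$ is a signed sum of three variables. Let $G_q=g_{j_q}-s_q$, and introduce a selector $\zeta$. Define
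$$\Psi^+=\sum_{\text{gates}}\big[E^++(-E)^+\big]+\sum_{q=1}^{2k}\big[(2q-\zeta+G_q)^++(2q-\zeta-G_q)^+\big]+\Big(\sum_{i=0}^{m_0}(4k-\zeta)\Big)^+,$$
where $m_0=O(S)$ is the number of occurrences of circuit variables in this expression.

Replace every occurrence of a circuit variable or of $\zeta$ by a separate copy. These copies are the registers, collected in a vector $z$. The first copy of each priced variable is its priced cell. Order the copies $z_{w,i}$ of each circuit variable $w$ cyclically, and the copies $\zeta_i$ linearly. Define
$$\Psi^-=\sum_w\sum_i(z_{w,i}-z_{w,i+1})^++\zeta_1^++\sum_i(\zeta_{i+1}-\zeta_i)^+.$$

Let $z(\sigma,\zeta)$ give all circuit copies their values at $g=\sigma$, and all selector copies the value $\zeta$. Then
$$\Psi^-(z(\sigma,0))=\Psi^+(z(\sigma,4k+2))=0.\tag{6}$$
Put $B_q=4\sum_{q'>q}(q'-q)+(m_0+1)(4k-2q)$. We have $(a+G)^++(a-G)^+\ge2a^+$, with equality when $|G|\le|a|$. Since $|G_{q'}|\le2$ at $g=\sigma$,
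$$\Psi^-(z(\sigma,2q))=2q,\qquad\Psi^+(z(\sigma,2q))=B_q\qquad\text{if }\sigma_{j_q}=s_q.\tag{7}$$

Conversely, suppose $\Psi^-(z)\le2q$ and $\Psi^+(z)\le B_q$. Let $\xi$ be the double sum in $\Psi^-$. Copies of one circuit variable differ by at most $\xi$, and every selector copy is at most $2q-\xi$.

Replace each circuit copy by the first copy of its variable. This raises $\Psi^+$ by at most $m_0\xi$. Next raise every selector copy to $2q$. No term of $\Psi^+$ increases, and its last term falls by at least $(m_0+1)\xi$. The resulting value is at least $B_q+|G_q|+\sum|E|$. Hence $\xi+|G_q|+\sum|E|\le0$, which proves
$$\Psi^-(z)\le2q,\ \ \Psi^+(z)\le B_q\quad\Longrightarrow\quad\text{the priced vector lies in }K_{j_q,s_q}.\tag{8}$$

**Step 2: the wiring.** Give the registers limits $\pm M$, with $M$ large enough for all the vectors in (6) and (7). Call $+z_i$ and $-z_i$ *literals*. Each literal occurs at most once in $\Psi^+$ and at most once in $\Psi^-$. For each missing literal $\iota$, add the vanishing term $(\iota-M)^+$. Then
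$$\Psi^+=\sum_u(z[u]-\nu_u)^+,\qquad\Psi^-=\sum_v(z[v]-\nu_v)^+,$$
where $u$ and $v$ range over the classes of two partitions of the literals, $z[u]$ is the sum of the literals in $u$, and the $\nu$ are constants.

Create a node for each literal, each $u$ and each $v$. Register $i$ is a cell from node $-z_i$ to node $+z_i$, so it injects the amount $\iota$ into each of its two nodes $\iota$. Add the following cells, where $Z$ is large.

| Cell | Limit |
|---|---|
| $s\to u$ | $x_{su}\le Z\lvert u\rvert-\nu_u$ |
| $u\to\iota$, for $\iota\in u$ | $x_{u\iota}\ge-Z$ |
| $\iota\to v$, for $\iota\in v$ | $x_{\iota v}\le Z$ |
| $v\to t$ | $x_{vt}\ge-Z\lvert v\rvert+\nu_v$ |

The opposite limits are wide enough to contain the flows constructed below. There are $O(S)$ cells, each lies on a simple $s$–$t$ path, and $0\in Q$.

Conservation gives $x_{\iota v}=x_{u\iota}+\iota$. Therefore
$$x_{su}\le Z|u|-\max\{\nu_u,z[u]\},\qquad x_{vt}\ge-Z|v|+\max\{\nu_v,z[v]\}.$$
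Put $p^+=\sum_u(Z|u|-\nu_u)$ and $p^-=-\sum_v(Z|v|-\nu_v)$. Summing gives
$$p^-+\Psi^-(z)\le\ell(x)\le p^+-\Psi^+(z).\tag{9}$$

Both bounds are attained for every $z$ within its limits. For the upper bound, set $x_{\iota v}=Z-(\nu_u-z[u])^+/|u|$, where $u$ is the class containing $\iota$, and complete the flow by conservation. The listed upper limits hold. For large $Z$ all non-register entries are positive, so the lower limits hold too. For the lower bound, set $x_{u\iota}=-Z+(\nu_v-z[v])^+/|v|$ and argue symmetrically.

Take $p_q^-=p^-+2q$ and $p_q^+=p^+-B_q$. Combined with (9), statements (6), (7) and (8) give (a), (b) and (c). ∎

*Proof for Lemma 5.* Give priced cells coefficient $1$, other registers $\eta_1\le1$, and the remaining cells $\eta_2$. We may also choose $\lambda$ freely, because scaling all costs afterwards restores its given value.

The signal consists of independent phases, each with a fresh $\sigma$. In a phase, $\rho$ visits $p^+$ and $p^-$, and then runs stages $j=1,\dots,k$. Stage $j$ consists of $N_1$ sweeps. In each sweep, for $i=1,\dots,j$ in turn, $\rho$ alternates $N_2$ times between the two levels of request $(i,\sigma_i)$.

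**Parameters.** Let $B=2^k\Gamma$, and let $\epsilon>0$ be small. By Lemma 4(c) and compactness, there is $\epsilon'>0$ with the following property. If two flows in $Q$ have values within $\epsilon'$ of $p_q^-$ and $p_q^+$, and their registers differ by at most $\epsilon'$, then their priced vectors are within $\epsilon$ of $K_{j_q,s_q}$. Distances are in the maximum norm. Choose, in this order,
$$\lambda\ge B/\epsilon',\quad N_1\ge B/\epsilon^\beta,\quad\eta_1\text{ small},\quad N_2\ge B/(\eta_1\epsilon'^\beta),\quad\eta_2\text{ small}.$$

**Offline cost.** Interpolate linearly between the flows of Lemma 4(a) and (b). There is no mismatch, and the priced cells move only on the first leg of each phase. In Lemma 1, take $z=\operatorname{sgn}(x_e)(|x_e|-h/2)^+$. This bounds $T_h(x_e)$ by the sum over phases of $(2|y_e(\sigma)|-h)^+$. The priced cells thus cost at most $2^\beta\Lambda\le4\Lambda$ per phase in expectation.

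Each other register has $O(k^2N_1)$ monotone pieces per phase. Each remaining cell has $O(k^2N_1N_2)$. All ranges are bounded independently of these parameters. So $\eta_1$ and $\eta_2$ can be chosen to make the expected total at most $5\Lambda$ per phase.

**Online cost.** Fix the earlier phases and the policy's random choices. Suppose the expected $J_0$-cost of the next phase is below $\Gamma/2$. There are $2^k$ equally likely outcomes, so each costs at most $B$. The mismatch $\rho-p$ is nonnegative when $\rho=p^+$ and nonpositive when $\rho=p^-$. Its variation is at most $B/\lambda$, so $|\rho-p|\le\epsilon'$ throughout the phase.

By (P3), stage $j$ contains a sweep of cost at most $B/N_1$. Take the first one. Every priced cell has range at most $\epsilon$ in this sweep. For each $i\le j$, the sweep contains a leg between the levels of $(i,\sigma_i)$ that costs at most $B/N_2$. Every register moves by at most $\epsilon'$ on that leg.

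The priced vector at the start of the sweep is therefore within $2\epsilon$ of each $K_{i,\sigma_i}$ with $i\le j$. These affine spaces have a common point. So the vector is within $C\epsilon$ of a point $y^j$ of their intersection, where $C$ depends only on the circuit. The point $y^j$ depends only on $\sigma_1,\dots,\sigma_j$.

By Lemma 1 and (P2), $V_\beta$ is uniformly continuous on bounded sets of sequences of length $k$. By (P3) and the definition of $\Gamma$, the expected cost of the phase is at least $\Gamma-o(1)$ as $\epsilon\to0$, uniformly over policies. For small $\epsilon$ this is a contradiction.

Each phase therefore costs at least $\Gamma/2$ in expectation. The difference $J-J_0$ is bounded because $\rho$ stays in $\ell(Q)$. Letting the number of phases grow gives $\kappa\ge\Gamma/(10\Lambda)$. The offline trajectory tracks exactly, so the bound also holds under exact tracking. ∎

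### F. Proof for Theorem 5

Let $h$ range over all integer powers of two. For a sequence $a$ with $a(0)=0$, define its *play* $a^h$ as follows: $a^h(0)=0$, and $a^h(n)$ is the point of $[a(n)-h,a(n)+h]$ nearest to $a^h(n-1)$. Whenever the play moves,
$$a(n)=a^h(n)+h\operatorname{sgn}\Delta a^h(n).\tag{10}$$

Group its moves into maximal runs in one direction. By (10), the change of $a$ between the ends of successive runs exceeds the length of the later run by $2h$. For the first run, measured from time $0$, the excess is $h$. Lemma 1 therefore gives $T_{2h}(a)\le T_0(a^h)\le T_h(a)$. Summing geometric series for each half cycle shows that
$$A(a)=\sum_hh^{\beta-1}T_0(a^h)$$
lies between two positive multiples of $V_\beta(a)$ that depend only on $\beta$.

**The policy.** Put $G_e(n)=\sum_hh^{\beta-2}x_e^h(n)$. The terms vanish for large $h$, and the series converges for small $h$ because $\beta>2$. Given the past, $\Delta G_e(n)$ is a continuous nondecreasing function of $x_e(n)$. Let $U_{e,n}$ be an antiderivative of this function. The policy minimizes $\sum_e\alpha_eU_{e,n}(x_e)$ over $\{x\in Q:\ell(x)=\rho(n)\}$. For any trajectory $y$ that tracks exactly, first-order optimality gives
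$$\sum_e\alpha_e\,\Delta G_e(n)\,\big(x_e(n)-y_e(n)\big)\le0.\tag{11}$$

**Two estimates.** Fix a cell, and write $a=x_e$, $b=y_e$ and $G=G_e$. Since $\sum_n\Delta a^h(n)\,a^h(n)\ge a^h(N)^2/2\ge0$, equation (10) gives
$$\sum_n\Delta G(n)\,a(n)\ge A(a).\tag{12}$$

Next put $w^h=a^h-a^{2h}$ and $\chi=(1-2^{2-\beta})^{-1}$. Then
$$G=\chi\sum_hh^{\beta-2}w^h,\qquad|w^h|\le3h,\qquad\sum_hh^{\beta-1}T_0(w^h)\le2A(a).$$
Let $\epsilon$ be the largest power of two not exceeding $1/(4\chi)$. Write $b=(b-b^{\epsilon h})+b^{\epsilon h}$, and sum the second part by parts. This gives
$$\sum_n\Delta w^h(n)\,b(n)\le\epsilon h\,T_0(w^h)+6h\,T_0(b^{\epsilon h}).$$
Multiplying by $\chi h^{\beta-2}$ and summing over $h$, we obtain
$$\sum_n\Delta G(n)\,b(n)\le\tfrac12A(a)+6\chi\epsilon^{1-\beta}A(b).\tag{13}$$

Sum (11) over $n$, and apply (12) and (13) to each cell. The result is
$$\sum_e\alpha_eA(x_e)\le12\chi\epsilon^{1-\beta}\sum_e\alpha_eA(y_e).$$
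The constant depends only on $\beta$, and $A$ is comparable to $V_\beta$. This proves the theorem. ∎
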